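# A Randomized Tournament Technique for Reducing Matrix-Vector Products in Linear Programs with Small Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the number of matrix-vector products needed to minimize $c^T\alpha+w^T(A\alpha-b)^+$ over $\alpha\ge0$ to accuracy $\epsilon$, where $c,w\ge0$. With boundedly many zero-cost variables, the smoothing method of Chen and Burer needs $\tilde O(R\sqrt m/\epsilon)$ products, where $m$ is the number of rows and $R$ bounds the scaled column norms. Under their boundedness assumption, and given bounds on the size of the data, we obtain the expected bound
$$\tilde O\Big(1+\min\big\{(R\sqrt m/\epsilon)^{2/3},\ \ k_\epsilon+\sqrt{R/\epsilon},\ \ k_\epsilon+V\big\}\Big).$$
Here $k_\epsilon$ counts the scaled reduced costs and residuals within $\epsilon$ of zero at an optimum, and $V$ counts the constraints violated there. The first term has the exponent known for matrix games. The other two improve on it when $k_\epsilon$ is small. On some $n\times n$ instances our technique needs $O(\log n)$ products, whereas deterministic methods need $\Omega(\sqrt n)$. All bounds count products in exact arithmetic, and the computation between products may take exponential time.

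**Keywords:** linear programming, matrix-vector complexity, sparse solutions, randomized algorithms, machine learning

## 1 Introduction

We revisit the linear programming (LP) problem studied by Chen and Burer (2011):
$$\begin{aligned}\min_{\alpha,\xi}\quad&c^T\alpha+w^T\xi\\ \text{s.t.}\quad&A\alpha-b\le\xi,\qquad \alpha,\ \xi\ge0,\end{aligned}\tag{P}$$
with $A\in\Re^{m\times n}$, $c\ge0$ and $w\ge0$. Rows of zero weight can be deleted, so we take $w>0$. Eliminating $\xi$ leaves the objective $p(\alpha):=c^T\alpha+w^T(A\alpha-b)^+$. We write $\theta^*$ for the optimal value and call $\alpha\ge0$ an *$\epsilon$-solution* if $p(\alpha)\le\theta^*+\epsilon$. The dual problem is
$$\max\{-b^Ty:\ c+A^Ty\ge0,\ 0\le y\le w\}.\tag{D}$$

Problem (P) includes LP-based ranking and the 1-norm support vector machine (SVM). In these models $A$ is large and dense, and first-order methods are judged by how often they multiply a vector by $A$ or $A^T$. The models are also designed to have sparse solutions. We ask whether such structure in the solution reduces the number of products, without any incoherence assumption on $A$.

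We keep the assumption of Chen and Burer.

**Assumption 1.0.1.** *Let $\mathcal B:=\{j:c_j=0\}$. Numbers $h_j>0$, $j\in\mathcal B$, are given, and some optimal $\alpha^*$ satisfies $\alpha^*_j\le h_j$ for all $j\in\mathcal B$.*

Take any $\theta>0$ with $\theta\ge\theta^*$, and put $h_j:=\theta/c_j$ for $j\notin\mathcal B$. Then $\alpha^*\le h$. We also take as given two numbers
$$R\ge(1+|\mathcal B|)\max_j h_j\|\mathrm{Diag}(w)A^j\|_2,\qquad \Lambda\ge c^Th+w^T|b|+2w^T|A|h,\tag{1}$$
where $A^j$ is the $j$th column and absolute values are entrywise. Only the logarithm of $\Lambda$ will matter. Let $N:=m+n$. We may assume $R\le N\Lambda$, and we consider $0<\epsilon\le\Lambda/2$. The notation $\tilde O$ hides powers of $\log(N\Lambda/\epsilon)$.

For bounded $|\mathcal B|$, Proposition 3.2.2 of Chen and Burer (2011) gives an $\epsilon$-solution in $O(R\sqrt{m\log n}/\epsilon)$ iterations of the excessive gap technique of Nesterov (2005). They also lower $\theta$, and hence $R$, during the run. Area convexity later gave $1/\epsilon$ rates governed by the $l_1$-norms of the columns (Sherman, 2017; Jambulapati and Tian, 2023). Restarted methods converge linearly, at a rate that depends polynomially on a condition measure (Gilpin et al., 2012; Applegate et al., 2023).

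Karmarkar et al. (2025, 2026) recently broke the $1/\epsilon$ rate. They solve normalized simplex-simplex and ball-simplex games with $\tilde O(\epsilon^{-2/3})$ products. That exponent is optimal for deterministic methods (Kornowski and Shamir, 2024) and for randomized ones (Wu and Fang, 2026). Further polynomial gains for these games must therefore depend on the instance.

In this paper the dependence is through the active set. Fix an optimal $\alpha^*\le h$ and any optimal $y^*$ of (D). The *margins* of the columns and rows are
$$g_j:=h_j(c+A^Ty^*)_j,\qquad g_{n+i}:=w_i\,|(A\alpha^*-b)_i|.$$
Define
$$k_\epsilon:=|\{i\le N:g_i\le\epsilon\}|,\qquad V:=|\{i\le m:(A\alpha^*)_i>b_i\}|.$$
If the optimal basis is primal and dual nondegenerate and $\alpha^*$ has $s$ nonzero entries, then $k_0=2s$. Moreover, $k_\epsilon=k_0$ whenever $\epsilon$ is below the smallest positive margin.

Our main result, Theorem 4.0.1, is that an $\epsilon$-solution can be found with
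$$\tilde O\Big(1+\min\big\{(R\sqrt m/\epsilon)^{2/3},\ \ k_\epsilon+\sqrt{R/\epsilon},\ \ k_\epsilon+V\big\}\Big)\tag{2}$$
products in expectation, without knowledge of $k_\epsilon$ or $V$. The first term carries the rate of Karmarkar et al. over to (P), and we do not regard it as new. The second lowers the exponent to $1/2$ and removes the factor $\sqrt m$, at the additive price $k_\epsilon$. In the third, the ratio $R/\epsilon$ has moved inside a logarithm. We prove that no deterministic method satisfies (2).

The closest earlier work on small supports concerns queries to single entries of an $n\times n$ game. Dallant et al. (2024) find a strict saddle point by randomized elimination. Maiti et al. (2023) find all equilibria from $O(nk^5\,\mathrm{polylog}\,n)$ entries, where $k$ bounds the union of the equilibrium supports. An exact variant of our technique lowers this to $O(nk^2\log n)$ in expectation. Our weight update is the weighted majority rule of Littlestone and Warmuth (1994), and its analysis is related to the reweighting algorithm of Clarkson (1995) for LPs with few variables.

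Two limitations should be kept in mind. When $k_\epsilon$ is large, (2) gives only the known exponent $2/3$. Also, we bound products and not running time: unlike smoothing, our method may do exponential work between products.

The paper proceeds as follows. Section 2 collects background on saddle-point problems. Section 3 presents the tournament technique. Section 4 reduces the cost of the violated constraints and proves (2). Section 5 treats exact solutions and lower bounds, and Section 6 gives applications.

## 2 Bilinear Saddle-Point Problems

This section fixes notation and supplies a solver that will be used for warm starts in Section 4.

### 2.1 Notation and terminology

The all-ones vector is $e$, the $i$th unit vector is $e_i$, and $\square_d:=[0,1]^d$. A *product* is one evaluation of $Ax$ or $A^Ty$ at a real vector. The matrix is accessible only through products, and all other data are known. Computations with known data, including the solution of convex subproblems, are exact and are not counted.

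For $L(x,u):=\hat c^Tx+u^T(Gx-\hat b)$ and points $z=(x,u)$, $z'=(x',u')$, define
$$F(z):=(\hat c+G^Tu,\ \hat b-Gx),\qquad \Psi(z,z'):=L(x,u')-L(x',u).$$
The function $\Psi$ is affine in each argument, and direct expansion gives
$$\Psi(z,z')=-\Psi(z',z)=F(z)^T(z-z')=F(z')^T(z-z').\tag{3}$$
Thus the two products that give $F(z)$ reveal $\Psi(z,z')$ for every $z'$ at once.

### 2.2 A primal-dual level method

We need the rate of Karmarkar et al. (2026) on convex subsets of the simplex and the ball. Their theorem is stated for the full sets, so we include a proof. It places their idea of learning a low-rank model in a local norm inside a level method (Lemaréchal et al., 1995). Slowly moving centers of nested sets are also used by Martínez-Rubio and Guzmán (2026).

**Lemma 2.2.1.** *Let $X\subseteq\{x\ge0:e^Tx\le\beta\}$ and $U$ be known nonempty compact convex sets, with $U$ inside a Euclidean ball of radius $\sqrt\rho$. Let $\sigma\ge\beta\sqrt\rho\max_j\|G^j\|_2$ and $\eta>0$ be given. A deterministic method finds $z\in X\times U$ with $\Psi(z,z')\le\eta$ for all $z'\in X\times U$. It uses $(1+\sigma/\eta)^{2/3}$ products, up to a factor polylogarithmic in $n$ and $2+\sigma/\eta$.*

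*Proof.* After a translation and a scaling, which cost one product, we may assume that $\beta=1$, that $U$ lies in the unit ball, and that $\|G^j\|_2\le\sigma$. Put
$$Z:=X\times U,\qquad d(z):=\sum_jx_j\ln x_j+\|u\|_2^2,\qquad \phi(z):=(\sqrt x,u),$$
with the root taken entrywise. The values of $d$ on $Z$ differ by at most $\Omega:=\ln n+2$. If $z$ minimizes $d$ over a convex subset of $Z$ containing $z'$, then
$$\|\phi(z')-\phi(z)\|_2^2\le d(z')-d(z).\tag{4}$$
This follows from first-order optimality and $s\ln(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. A coordinate $x_j$ that vanishes at the minimizer vanishes on the whole subset and can be ignored.

Let $T$ be a power of two, $r^2:=2\Omega/T$ and $Z_0:=Z$. At step $t$, let $z_t$ minimize $d$ on $Z_t$, and evaluate $F(z_t)$. Let $P_t$ be the orthogonal projector onto the span of the $u$-parts of all points evaluated so far. The matrix $P_tG$ is known. For $\zeta=z_t+(a,a')$ and $z=z_t+(q,q')$,
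$$\Psi(\zeta,z)=F(z_t)^T(\zeta-z)+q'^TGa-a'^TGq.\tag{5}$$
Define $\Psi_t$ by replacing $G$ with $P_tG$ in the last two terms. The set $B_t:=\{z\in Z:\|\phi(z)-\phi(z_t)\|_2\le r\}$ is compact and convex, and $\Psi_t(z,z)=0$. By the minimax theorem, some $\zeta_t\in B_t$ has $\Psi_t(\zeta_t,z)\le0$ for all $z\in B_t$. Evaluate $F(\zeta_t)$ and set
$$Z_{t+1}:=\{z\in Z_t:\Psi(\zeta_t,z)\ge\eta\}.$$
If this set is empty, the minimax theorem gives a convex combination of $\zeta_0,\dots,\zeta_t$ with the required property. It can be computed from the stored values of $F$.

Suppose instead that $Z_T\ne\emptyset$. Let $\bar x$ be the entrywise maximum of the $x$-parts of $z_0,\dots,z_T,\zeta_0,\dots,\zeta_{T-1}$. We bound it by the dyadic argument of Rademacher and Menshov. Each $\phi(z_t)-\phi(z_0)$ is a sum of increments over dyadic intervals, at most one of each length. By (4), the squared norms of all increments of one length sum to at most $\Omega$. Also, $\sum_t\|\phi(\zeta_t)-\phi(z_t)\|_2^2\le2\Omega$. Hence
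$$\sqrt{e^T\bar x}\le1+(\log_2T+1)\sqrt\Omega+\sqrt{2\Omega}\le(\log_2T+4)\sqrt\Omega.$$

By (4), at least $T/2$ steps have $z_{t+1}\in B_t$. For such a step, apply (5) to $\zeta_t$ and $z_{t+1}$. The vectors $a'$ and $q'$ lie in the range of $P_{t+1}$ and have norm at most $r$. Each of $a$ and $q$ equals $\mathrm{Diag}(\bar x)^{1/2}$ times a vector of norm at most $2r$. Therefore
$$\eta\le(\Psi-\Psi_t)(\zeta_t,z_{t+1})\le4r^2\,\|(P_{t+1}-P_t)\,G\,\mathrm{Diag}(\bar x)^{1/2}\|_F.$$
The projectors $P_{t+1}-P_t$ are mutually orthogonal. Squaring and summing gives $T\eta^2/2\le16r^4\sigma^2e^T\bar x$, so
$$\eta\le12\,\sigma\,\Omega^{3/2}(\log_2T+4)\,T^{-3/2}.$$
Choose the least power of two $T$ that violates this inequality. The method then stops within $T$ steps of four products each. □

## 3 The Tournament Technique

In this section we put weights on a finite set of candidate solutions and compare all of them with one drawn at random. By antisymmetry, half of the weight loses the comparison on average. A candidate close to the optimum seldom loses, and this limits the number of draws.

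### 3.1 Reformulation

Substitute $x_j:=\alpha_j/h_j$ and $u_i:=y_i/w_i$, and set
$$G:=\mathrm{Diag}(w)A\,\mathrm{Diag}(h),\qquad\hat c:=\mathrm{Diag}(h)c,\qquad\hat b:=\mathrm{Diag}(w)b.$$
The pair $(\alpha^*,y^*)$ becomes a point $z^*=(x^*,u^*)\in\square_N$, and $g_i=|F_i(z^*)|$. For $z\in\square_N$, define $\mathrm{gap}(z):=\max_{z'\in\square_N}\Psi(z,z')$.

**Lemma 3.1.1.** *The following hold on $\square_N$.*

*(i) $\Psi(z,z^*)=\sum_ig_i|z_i-z_i^*|$, and $z_i^*\in\{0,1\}$ whenever $g_i>0$.*

*(ii) In the $l_\infty$-norm, $\Psi$ is $\Lambda$-Lipschitz in each argument, and $\mathrm{gap}(z)\le\Lambda\|z-z^*\|_\infty$.*

*(iii) The vector $\alpha=\mathrm{Diag}(h)x$ satisfies $p(\alpha)-\theta^*\le\mathrm{gap}(z)$.*

*Proof.* By complementary slackness, $F_i(z^*)>0$ forces $z^*_i=0$, and $F_i(z^*)<0$ forces $z_i^*=1$. With (3), this gives (i) and $\mathrm{gap}(z^*)=0$. By (1), $\|F(z)\|_1\le\Lambda$ on $\square_N$, so (3) gives (ii). For (iii), note that $\max_{u'\in\square_m}L(x,u')=p(\alpha)$ and $L(x^*,u)\le\theta^*$. □

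### 3.2 Specifications

The method starts from a *reference vertex* $\bar z\in\{0,1\}^N$, which is a guess for $z^*$. The number of wrong guesses at indices of large margin is
$$v:=|\{i:g_i>\epsilon,\ \bar z_i\ne z_i^*\}|.$$
For $\bar z=0$ we have $v\le V$. The set
$$\mathcal K:=\{i:g_i\le\epsilon\ \text{ or }\ \bar z_i\ne z^*_i\}$$
has $k_\epsilon+v$ elements. It appears only in the analysis.

Let $\tau:=\epsilon/\Lambda$ and $D:=\lceil\tau^{-2}\rceil$. The *candidates* are the points of $\{0,1/D,\dots,1\}^N$. Define a distribution $\pi$ on them by choosing the distances $|z_i-\bar z_i|$ independently. Each distance is

- $0$, with probability $1-1/N$;
- $1$, with probability $1/(2N)$;
- uniform on $\{1/D,\dots,1\}$, with the remaining probability $1/(2N)$.

Let $z^\circ$ be the candidate obtained by rounding each distance $|z_i^*-\bar z_i|$ up to a multiple of $1/D$.

**Lemma 3.2.1.** *We have $\pi(z^\circ)\ge\frac14(2N)^{-|\mathcal K|}D^{-k_0}$. If $z\in\square_N$ has $|z_i-\bar z_i|\ge\tau$ for some $i\notin\mathcal K$, then $\Psi(z,z^\circ)>0$.*

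*Proof.* The coordinates with $z_i^\circ=\bar z_i$ together contribute at least $(1-1/N)^N\ge1/4$ to $\pi(z^\circ)$. Every other coordinate belongs to $\mathcal K$. It contributes at least $1/(2N)$ if $z_i^*\in\{0,1\}$, and at least $1/(2ND)$ otherwise. By Lemma 3.1.1(i), the second case occurs at most $k_0$ times.

If $i\notin\mathcal K$, then $z_i^*=\bar z_i$ and $g_i>\epsilon$. Lemma 3.1.1 gives
$$\Psi(z,z^\circ)\ge\Psi(z,z^*)-\Lambda/D>\epsilon\tau-\Lambda\tau^2=0.\qquad\square$$

### 3.3 Algorithm

To *read* an index is to obtain the corresponding column or row of $A$, at the cost of one product. The algorithm keeps the set $Q$ of indices it has read. Once $F(\bar z)$ is known, $F$ is known on the face
$$\square(Q):=\{z\in\square_N:z_i=\bar z_i\text{ for all }i\notin Q\}.$$
Minimizing the gap over this face is therefore an LP with known data.

A candidate $z$ is *eligible* if $|z_i-\bar z_i|\ge\tau$ for some $i\notin Q$. After the draws $z^0,\dots,z^{t-1}$, its number of *losses* is
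$$\ell_t(z):=|\{t'<t:\Psi(z^{t'},z)\le0\}|,$$
and its *weight* is $\pi(z)2^{-\ell_t(z)}$.

---

**Algorithm 1** TOURNAMENT

**Input:** $\epsilon$, $\Lambda$ and a reference vertex $\bar z$

**Output:** $z\in\square_N$ with $\mathrm{gap}(z)\le\epsilon$

1. Evaluate $F(\bar z)$. Set $Q=\emptyset$ and $t=0$.
2. Minimize the gap over $\square(Q)$. If the minimum is at most $\epsilon$, return a minimizer.
3. Draw $z^t$ from the eligible candidates, with probability proportional to weight.
4. Choose $i_t\notin Q$ with $|z^t_{i_t}-\bar z_{i_t}|\ge\tau$.
5. Evaluate $F(z^t)$, read $i_t$, and add it to $Q$. Increase $t$ by one and go to Step 2.

---

**Proposition 3.3.1.** *Under Assumption 1.0.1, Algorithm 1 is well defined and yields an $\epsilon$-solution of (P). It uses two initial products and three per draw. The expected number of draws is at most*
$$11+4(k_\epsilon+v)\ln(4N)+4k_0\ln\lceil\Lambda^2/\epsilon^2\rceil.\tag{6}$$
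*If every nonzero distance $|z_i^*-\bar z_i|$ is at least $\tau$, the same bound holds when Step 2 insists on gap zero, and the output is then optimal.*

*Proof.* We first show that $z^\circ$ is eligible whenever Step 3 is reached. Otherwise $|z_i^*-\bar z_i|\le|z_i^\circ-\bar z_i|<\tau$ for all $i\notin Q$. Some point of $\square(Q)$ is then within $\tau$ of $z^*$ and has gap at most $\Lambda\tau=\epsilon$, so Step 2 would have stopped. Under the additional hypothesis, $z^*$ itself would lie in $\square(Q)$. Hence Step 3 is well defined. The output is correct by Lemma 3.1.1(iii).

By Lemma 3.2.1, $z^\circ$ can lose at draw $t$ only if $i_t\in\mathcal K$. The indices $i_t$ are distinct, so $z^\circ$ loses at most $|\mathcal K|$ times. Let $W_t$ be the total eligible weight at draw $t$, with $W_t:=0$ if that draw does not take place. Whenever it does take place,
$$W_t\ge\omega:=\tfrac14(4N)^{-|\mathcal K|}D^{-k_0}.$$

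Now condition on the history before draw $t$, and let $z'$ be an independent copy of $z^t$. By (3), at least one of $\Psi(z^t,z')$ and $\Psi(z',z^t)$ is nonpositive. They have the same distribution, so
$$\Pr\{\Psi(z^t,z')\le0\}\ge\tfrac12.$$
In expectation, then, at least half of the eligible weight is halved. The eligible set never grows, so $\mathbb EW_{t+1}\le\frac34\mathbb EW_t$.

Since $W_0\le1$, Markov's inequality shows that draw $t$ takes place with probability at most $(3/4)^t/\omega$. As $\ln(4/3)>1/4$, the expected number of draws is at most
$$\sum_{t\ge0}\min\{1,(3/4)^t/\omega\}\le4\ln(1/\omega)+5,$$
which implies (6). □

The weights need not be stored. To carry out Step 3, sample $z$ from $\pi$, reject it if it is ineligible, and otherwise accept it with probability $2^{-\ell_t(z)}$. By (3), this uses only the stored values of $F$. The expected number of trials is $1/W_t\le1/\omega$, which accounts for the exponential work mentioned in Section 1.

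## 4 Speeding Up the Tournament

With $\bar z=0$, the bound (6) charges $O(\log N)$ products for each violated constraint. This is expensive for noisy data, where $V$ may be proportional to $m$ although $\alpha^*$ is sparse. We now compute a better reference vertex by restarting Lemma 2.2.1 on shrinking dual sets. The idea parallels the way Chen and Burer shrink the primal set, and also the restart scheme of Gilpin et al. (2012).

Let $X:=\{x\in\square_n:\hat c^Tx\le\theta\}$. This set contains $x^*$, and $e^Tx\le1+|\mathcal B|$ on it. Start with $u^0:=0$, and put
$$\rho_l:=2^{-l}m,\qquad U_l:=\{u\in\square_m:\|u-u^l\|_1\le\rho_l\}.$$
Stage $l$ applies Lemma 2.2.1 on $X\times U_l$ with $\eta=\epsilon\rho_l/4$. The $u$-part of its output is $u^{l+1}$.

**Lemma 4.0.1.** *If $u^*\in U_l$ and $\rho_l\ge4k_\epsilon$, then $u^*\in U_{l+1}$. If $\rho_l\ge\mu:=1+\sqrt{R/\epsilon}$, then stage $l$ uses $\tilde O(\mu)$ products.*

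*Proof.* Since $z^*\in X\times U_l$, the output $z$ satisfies $\Psi(z,z^*)\le\epsilon\rho_l/4$. By Lemma 3.1.1(i), the rows of margin above $\epsilon$ contribute at most $\rho_l/4$ to $\|u^{l+1}-u^*\|_1$. The remaining rows contribute at most $k_\epsilon\le\rho_l/4$. This proves the first claim.

On $\square_m$ we have $\|u-u^l\|_2^2\le\|u-u^l\|_1$. Hence Lemma 2.2.1 applies with $\sigma=R\sqrt{\rho_l}$, and
$$\frac\sigma\eta=\frac{4R}{\epsilon\sqrt{\rho_l}}\le4\mu^{3/2}.\qquad\square$$

We can now prove the main result.

**Theorem 4.0.1.** *Suppose that Assumption 1.0.1 holds and that $\theta$, $R$ and $\Lambda$ are given as in Section 1. For $0<\epsilon\le\Lambda/2$, there is a randomized method that always returns an $\epsilon$-solution of (P) and uses*
$$\tilde O\Big(1+\min\big\{(R\sqrt m/\epsilon)^{2/3},\ \ k_\epsilon+\sqrt{R/\epsilon},\ \ k_\epsilon+V\big\}\Big)$$
*products in expectation. The bound holds for every optimal pair $(\alpha^*,y^*)$ with $\alpha^*\le h$, and the method is given neither $k_\epsilon$ nor $V$.*

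*Proof.* We run three procedures in turn, one product at a time, and stop when any of them finishes.

The first applies Lemma 2.2.1 on $X\times\square_m$ with $\rho=m$ and $\eta=\epsilon$. Since $x^*\in X$, the argument for Lemma 3.1.1(iii) shows that it yields an $\epsilon$-solution. This gives the first term.

The second runs the stages $l=0,1,\dots$ as long as $\rho_l>\mu$. By Lemma 4.0.1, this costs $\tilde O(\mu)$ products and produces $O(\log N)$ points $u^l$. Round each $u^l$ to a nearest $\bar u^l\in\{0,1\}^m$. Then run, in turn, one copy of Algorithm 1 for each reference vertex $(0,\bar u^l)$, until some copy stops.

Consider the first $l$ with $\rho_l\le\max\{\mu,4k_\epsilon\}$. The point $u^l$ has been computed. Since $u^*\in U_0$, Lemma 4.0.1 and induction give $\|u^l-u^*\|_1\le\rho_l$. Columns of positive margin have $x_j^*=0$ and are guessed correctly. A row of positive margin is guessed wrongly only if $|u_i^l-u_i^*|\ge1/2$. Thus this copy has $v\le2\max\{\mu,4k_\epsilon\}$, and Proposition 3.3.1 gives the second term.

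The third procedure is Algorithm 1 with $\bar z=0$. Here $v\le V$, which gives the third term. □

## 5 Exact Solutions and Lower Bounds

This section first removes all dependence on the size of the data, at the price of a second factor of the support size. It then shows that randomization is necessary, and that exact solutions require a number of products at least linear in $k_0$.

### 5.1 Exact solutions without bounds on the data

Consider any LP $\min\{\tilde c^Tx:\tilde Ax\le\tilde b,\ x\ge0\}$ that has an optimal solution. Let $\tilde N$ be its total number of variables and constraints. In this subsection, $z=(x,y)$, $f:=(\tilde c,\tilde b)$ and
$$F(z):=(\tilde c+\tilde A^Ty,\ \tilde b-\tilde Ax)=Mz+f,$$
where $M$ is skew-symmetric. The optimal primal-dual pairs are the solutions of $z\ge0$, $F(z)\ge0$, $f^Tz=0$. Skew-symmetry gives
$$z^TF(z')+z'^TF(z)=0\qquad\text{whenever }f^Tz=f^Tz'=0.\tag{7}$$

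By the theorem of Goldman and Tucker (1956), some optimal pair $z^*$ has $z^*+F(z^*)>0$. Let $S$ be its support. By (7), $S$ contains the support of every optimal pair.

**Theorem 5.1.1.** *Let $k:=\max\{1,|S|\}$. A randomized method, given no bound on $k$ or on the data, determines the set of all optimal pairs after reading $O(k^2\log\tilde N)$ rows and columns of $\tilde A$ in expectation.*

*Proof.* Say that an index set $J'$ *passes* $J$ if there is a vector $z'\ge0$ with support exactly $J'$ such that
$$f^Tz'=0,\qquad F_i(z')\ge0\ \ (i\in J),\qquad F_i(z')>0\ \ (i\in J\setminus J').$$
The set $S$ passes every set. Suppose that $J$ and $J'$ pass each other, with witnesses $z$ and $z'$. Both terms in (7) are then nonnegative, and one is positive unless $J=J'$. So two distinct sets never pass each other. In particular, $S$ is the only set that passes $\{1,\dots,\tilde N\}$.

Reading the indices in $J$ reveals the rows and columns of $M$ indexed by $J$. The rows determine which sets pass $J$. The columns determine whether $J$ passes $\{1,\dots,\tilde N\}$, that is, whether $J=S$.

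For $K=1,2,4,\dots$, start with the family of all sets of size at most $K$. While the family is nonempty, draw a member $J$ uniformly and read its indices. If $J=S$, stop. Otherwise delete $J$ and every set that does not pass $J$.

If the family has $\nu$ members, at most $(\nu-1)/2$ survive a draw in expectation. By induction on $\nu$ and Jensen's inequality, the expected number of draws is at most $\log_2(\nu+1)$. Initially $\nu\le(\tilde N+1)^K$, so one value of $K$ costs $O(K^2\log\tilde N)$ reads in expectation. The set $S$ is never deleted, so the method stops at the first $K\ge|S|$. Summing over $K$ gives the bound. The columns of $M$ indexed by $S$ then describe all optimal pairs. □

For (P), take $x=(\alpha,\xi)$ and $\tilde A=(A,\,-I)$. Complementary slackness gives $|S|\le2(k_0+V)$. Assumption 1.0.1 is not needed here.

### 5.2 Lower bounds

The first bound uses a resisting oracle built from low-rank updates orthogonal to earlier queries, as in Kornowski and Shamir (2024) and Diakonikolas and Kornowski (2026). Our updates leave room to plant a solution with one active row and one active column.

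**Proposition 5.2.1.** *Let $m=n\ge100$, $c=e$, $b=-e$, $w=2e$ and $\theta=2$. For every deterministic method that uses at most $\sqrt n-3$ products, there is a matrix with $|A_{ij}|\le n^3$ for which $\theta^*=1$, $k_{1/2}=2$, $V=0$, and the output $\alpha\ge0$ has $p(\alpha)\ge2$.*

*Proof.* Let $T:=\lfloor\sqrt n\rfloor-2$. Padding with zeros, we write query $t<T$ as a pair $(x_t,y_t)$ that asks for $Ax_t$ and $A^Ty_t$. Let $x_T$ be the output and $y_T:=0$. Put
$$\mathcal L_t:=\mathrm{span}\{e,y_1,\dots,y_t\},\qquad\mathcal R_t:=\mathrm{span}\{e,x_1,\dots,x_t\}.$$
For $t=0,\dots,T$, choose basic feasible solutions $\lambda_t,\mu_t\ge0$ of the systems
$$\lambda_t-e\perp\mathcal L_t,\qquad\mu_t-e\perp\mathcal R_t.$$
Each has at most $t+1$ nonzero entries, which sum to $n$. Define $H_0:=e\mu_0^T-\lambda_0e^T$ and
$$H_t:=H_{t-1}+(\lambda_{t-1}-\lambda_t)(e-\mu_{t-1})^T+(e-\lambda_{t-1})(\mu_t-\mu_{t-1})^T.$$
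Answer query $t$ using $H_t-ee^T$. The left factors of update $t$ are orthogonal to $\mathcal L_{t-1}$, and the right factors to $\mathcal R_{t-1}$. So the earlier answers remain valid.

Call a row index *free* if all $\lambda_t$ vanish there, and a column index free if all $\mu_t$ do. By induction, each free column of $H_T$ equals $-\lambda_T$, and each free row equals $\mu_T^T$. Since $(T+1)(T+2)/2\le n/2$, at least half of the rows and half of the columns are free.

Let $\Pi$ be the orthogonal projector onto $\mathcal L_T^\perp$. The trace of $I-\Pi$ is at most $T+1$, so some free row $i$ has $\Pi_{ii}\ge1-2(T+1)/n\ge4/5$. Put $a:=\Pi e_i/\Pi_{ii}$. Then $a\perp\mathcal L_T$, $a_i=1$, and
$$\sum_{i'\ne i}a_{i'}^2=\frac1{\Pi_{ii}}-1\le\frac14.$$
In the same way we find a free column $j$ and $q\perp\mathcal R_T$ with $q_j=1$ and all other entries in $[-\frac12,\frac12]$. Define
$$A:=H_T+(\lambda_T-e+a)q^T+a(e-q-\mu_T)^T-ee^T.$$
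This matrix agrees with all answers. Its entries are at most $2Tn^2+3n+5\le n^3$ in absolute value, and
$$Ae_j-b=a-e\le0,\qquad c+A^Te_i=e-q\ge0.$$
Hence $\alpha^*=e_j$ and $y^*=e_i$ are optimal, with common value $1$, and $V=0$. Row $i$ and column $j$ have margin zero, and all other margins are at least $1$.

Finally, row $i$ of $A$ is $-q^T$, and the output $\alpha$ lies in $\mathcal R_T$. Thus $(A\alpha-b)_i=1$ and $p(\alpha)\ge2$. □

On these instances one can take $\Lambda=O(n^5)$. Algorithm 1 with $\bar z=0$ and $\epsilon=1/2$ therefore uses $O(\log n)$ products in expectation. This is an exponential separation from all deterministic methods in the product model.

**Proposition 5.2.2.** *Let $2\le s\le\min\{m,n\}$. For every randomized method that uses at most $s-2$ products, there is an instance of (P) with $k_0=2s$ and $V=0$ on which its output is optimal with probability zero.*

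*Proof.* It suffices to treat $m=n=s$, since we can append zero columns with $c_j=1$ and zero rows with $b_i=1$. Take $c=e$, $b=-e$, $w=2e$ and $A=-I+\delta E$, where $E$ has independent standard Gaussian entries. For small $\delta>0$, with positive probability, $|A_{ij}|\le2$ and the entries of $A^{-1}b$ and $A^{-T}b$ lie in $(\frac12,\frac32)$. These two vectors then form the unique optimal pair, with $k_0=2s$ and $V=0$.

Fix the random choices of the method, and regard its output as one more right query. Let $\mathcal L$ and $\mathcal R$ be the spans of the left and right queries made before a given one, so that $\dim\mathcal L+\dim\mathcal R\le s-2$. Given the previous answers, the block of $E$ between $\mathcal L^\perp$ and $\mathcal R^\perp$ is still standard Gaussian. This follows by conditioning on one linear observation at a time, as in Braverman et al. (2020). For a new query $x\notin\mathcal R$, the answer $Ax$ therefore has a density on a translate of $\mathcal L^\perp$.

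If $b\notin A\mathcal R$, then $b$ can enter the span of the right answers only if $Ax\in A\mathcal R+\mathrm{span}\{b\}$. That space has dimension at most $\dim\mathcal R+1<\dim\mathcal L^\perp$, so this event has probability zero. Almost surely, then, the output has $A\alpha\ne b$. Fubini's theorem gives the required instance. □

For these instances, the exact version of Proposition 3.3.1 applies with $\bar z=0$, $\theta=2s$, $\epsilon=1$ and $\Lambda$ polynomial in $N$. It uses $O(s\log N)$ products in expectation, within a logarithmic factor of the lower bound.

## 6 Applications

### 6.1 Ranking and 1-norm support vector machines

Chen and Burer (2011, Section 5) write both models as (P) with $b=-e$, $w=Ce$ and $|\mathcal B|\le2$. Strong duality gives $e^Ty^*=\theta^*$, and each violated constraint has $y_i^*=C$. Hence $V\le\theta^*/C$. Proposition 3.3.1 with $\bar z=0$ yields an $\epsilon$-solution in
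$$O\Big(\big(1+k_\epsilon+\theta^*/C\big)\log N+k_0\log(\Lambda/\epsilon)\Big)$$
products in expectation. In the smoothing bound, even the ideal choice $\theta=\theta^*$ leaves the factor $\theta^*/\epsilon$. Here $\theta^*$ enters additively, and a poor estimate $\theta$ affects only the logarithm.

### 6.2 Zero-sum games

An $n\times n$ zero-sum game is the LP
$$\min\{t^+-t^-:\ Ax\le(t^+-t^-)e,\ \ e^Tx\le1,\ \ -e^Tx\le-1,\ \ x,t^+,t^-\ge0\}.$$
Suppose that each player uses at most $k$ pure strategies across all equilibria. Then $|S|\le2k+4$. Each read costs at most $n$ entries, so Theorem 5.1.1 finds all equilibria from $O(nk^2\log n)$ entries in expectation. This improves the factor $k^5$ of Maiti et al. (2023) to $k^2$.

## 7 Conclusion

We have bounded the number of products needed for (P) in terms of the active set at an optimum. Under the assumption of Chen and Burer, and given bounds on the data, $\tilde O(1+k_\epsilon+\min\{V,\sqrt{R/\epsilon}\})$ products suffice in expectation. No deterministic method has this guarantee.

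Three questions remain open. The most important for practice is whether similar bounds can be reached with polynomial work between products. The second is whether the term $\min\{V,\sqrt{R/\epsilon}\}$ is necessary. The third is whether the factor $k^2$ in Theorem 5.1.1 can be lowered to $k$.
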